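# Reciprocal widths make online gradient learning of neuro-fuzzy systems lose relevant inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian neuro-fuzzy systems can be trained with the reciprocals of the widths as variables, which removes the denominators from the gradient. We show that this change of variables alters what is learned. Suppose that one rule is fitted, with small decreasing learning rates, to the values of a positive Gaussian rule on a grid in $\mathbb R^p$. The original online algorithm recovers the target from every initial value with a positive consequent. The reciprocal algorithm converges to the target averaged over a set of lost inputs. For a broad class of targets and random initial values, its probability of recovery is exponentially small in $p$. For generic data and any number of rules, the reciprocal algorithm also has attractors that violate an optimality condition enforced by the original algorithm. Three examples illustrate the results.

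*Keywords:* Neuro-fuzzy systems; Online gradient method; Reciprocal widths; Global convergence; Spurious attractors

## 1. Introduction

The centers, widths and consequents of a Gaussian neuro-fuzzy system are commonly tuned by gradient descent. A width $\sigma$ occurs in the denominators of the gradient, so small widths can cause large updates. Wu, Li, Yang and Liu [10] therefore took $b=1/\sigma$ as the variable in batch learning. Li, Long, Ying and Qiao [7] did the same for online learning. They called the original algorithm OGLA0 and the modified one OGLA, and proved that OGLA converges to a stationary point if its iterates are bounded and the stationary set satisfies a further condition.

Stronger general convergence theorems are now available. The Kurdyka–Łojasiewicz inequality gives convergence of bounded iterates for methods that sweep through the samples [8]. Josz [2] reduced convergence of the batch method for definable functions to boundedness of the continuous gradient trajectories. These results do not say which stationary point is reached. Recovery is known for a single neuron with a monotone activation [11], but there the argument of the activation is linear in the trained variables. Levin, Kileel and Boumal [6] showed that a parametrization can create local minima exactly where it fails to be an open map. That theorem concerns the landscape and does not estimate basins of attraction.

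Here we ask whether OGLA and OGLA0, started from the same fuzzy system, learn the same thing. For a one-rule target sampled on a grid, we prove that OGLA0 converges globally to the target, while OGLA can permanently lose inputs on which the target depends. Neither boundedness nor proximity to the target is assumed. In one example, with centers and reciprocal widths drawn uniformly from $[-1,1]$, the probability of recovery for small learning rates tends to $1$ for OGLA0 and is asymptotically at most $(3/4)^p$ for OGLA. We then show that the mechanism persists for general data and any number of rules. To our knowledge, both the global recovery theorem and the separation are new.

Section 2 recalls the two algorithms, and Section 3 analyzes their limits. Examples follow in Section 4 and conclusions in Section 5. Three lemmas are proved in the Appendix.

## 2. The neuro-fuzzy systems and the two algorithms

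The system of [7] has $p$ inputs, $n$ rules and output

$$y(\mathbf x)=\sum_{i=1}^n y_i(\mathbf x),\qquad y_i(\mathbf x)=u_i\exp\Big(-\sum_{l=1}^p a_{li}(x_l-c_{li})^2\Big).\tag{1}$$

For samples $\{\mathbf x^j,o^j\}_{j=0}^{J-1}$, put $E_j=\frac12(y(\mathbf x^j)-o^j)^2$ and $E=\sum_jE_j$. We write $\mathbf y,\mathbf o\in\mathbb R^J$ for the actual and desired outputs. Both algorithms have the form

$$\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla E_j(\mathbf w^{mJ+j}),\qquad m\ge0,\quad 0\le j<J.\tag{2}$$

In **OGLA0**, $a_{li}=\sigma_{li}^{-2}$ and $\mathbf w=(\mathbf u,\mathbf c,\boldsymbol\sigma)$. In **OGLA**, $a_{li}=b_{li}^2$ and $\mathbf w=(\mathbf u,\mathbf c,\mathbf b)$. We say that rule $i$ *loses* input $l$ if $a_{li}\to0$.

## 3. The limits of the two algorithms

### 3.1. Basic identities

For a function $f$ of one variable $x$, define

$$\nu_{li}(f)=\sum_j\big(o^j-y(\mathbf x^j)\big)\,y_i(\mathbf x^j)\,f(x_l^j).$$

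If $y_i$ is multiplied by $e^{tf(x_l)}$, the derivative of $E$ at $t=0$ is $-\nu_{li}(f)$.

For a function $F$ of the parameters, write $\dot F=-\nabla F\cdot\nabla E$. Omitting the indices $l,i$, we obtain

$$u\dot u=\nu(1),\quad \dot c=2a\,\nu(x-c),\quad \sigma\dot\sigma=2a\,\nu\big((x-c)^2\big),\quad b\dot b=-2a\,\nu\big((x-c)^2\big).\tag{3}$$

Fix $\xi\in\mathbb R$. Let $R_\xi=(c-\xi)^2+\sigma^2$ for OGLA0 and $R_\xi=(c-\xi)^2-b^2$ for OGLA. In both cases,

$$\dot R_\xi=4a\,\nu\big((x-c)(x-\xi)\big).\tag{4}$$

For a single sample at $\xi$, this is a conservation law of the type described in [3]. It also suggests why the algorithms differ. A center that starts on the wrong side of the data can travel around a circle under OGLA0, whereas OGLA may confine it to one branch of a hyperbola.

### 3.2. Global convergence analysis for one rule

We use the following assumptions.

**(B1)** $\eta_m>0$, $\sum_m\eta_m=\infty$ and $\sum_m\eta_m^2<\infty$.

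**(B2)** $n=1$, and the inputs $\mathbf x^j$ enumerate a grid $X_1\times\dots\times X_p$ with $3\le|X_l|<\infty$. The desired outputs are $o^j=u^*\prod_l g_l(x_l^j)$, where $g_l(x)=e^{-a_l^*(x-c_l^*)^2}$ and $u^*,a_l^*>0$.

**(B3)** For the input $l$ under consideration, either $g_l$ is nondecreasing on $X_l$, or $X_l$ is symmetric about a point smaller than $c_l^*$.

Assumption (B1) is the learning-rate condition of [7]. The grid in (B2) need not be evenly spaced. Assumption (B3) is used only to show that an input is lost. Up to reflection, it covers every off-center target on an evenly spaced grid.

Assume (B2) throughout this subsection. Let $\Omega$ be the parameter region where $u>0$ and, for OGLA0, all $\sigma_l>0$. The signs of the initial widths are immaterial by symmetry.

Let $\xi_l$ be a point of $X_l$ nearest to $c_l$, and put

$$S_l=a_l(c_l-\xi_l)^2,\qquad h_l(x)=e^{S_l-a_l(x-c_l)^2},\qquad Y=ue^{-\sum_lS_l}.$$

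Then $\max_{X_l}h_l=1$ and $y=Y\prod_lh_l$. Summing over the other coordinates gives

$$\nu_l(f)=\sum_{x\in X_l}f(x)\,h_l(x)\big(\alpha_lg_l(x)-\alpha_l'h_l(x)\big),\tag{5}$$

where $\alpha_l=u^*Y\prod_{k\ne l}\sum_{X_k}h_kg_k$ and $\alpha_l'=Y^2\prod_{k\ne l}\sum_{X_k}h_k^2$.

The coefficient of $f(x)$ in (5) has the sign of $Q_l(x)=\log\big(\alpha_lg_l(x)/(\alpha_l'h_l(x))\big)$, a polynomial of degree at most two. Since $|X_l|\ge3$,

$$\nu_l(Q_l)\ge0,\quad\text{with equality only if }Q_l\equiv0.\tag{6}$$

This is the monotonicity inequality familiar from single-neuron learning [11].

The next three lemmas are proved in the Appendix. They use the weight

$$\omega(\mathbf w)=(e+\|\mathbf w\|)^{-1}\log^{-3/2}(e+\|\mathbf w\|).$$

**Lemma 1.** *Let $\kappa,\bar E>0$ and $\mathcal B=\{\mathbf w\in\Omega:\|\mathbf y\|\ge\kappa,\ E\le\bar E\}$. For either algorithm there are $N\in C^1(\Omega)$ and $C_0>0$ such that every set $\{\mathbf w\in\mathcal B:N\le\bar N\}$ is compact and*

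$$\dot N\le C_0\,\omega\,\|\nabla E\|\quad\text{on }\mathcal B.$$

**Lemma 2.** *Let (B3) hold for input $l$. There are a number $\gamma_l\le\min X_l$, an open set $W\supset\{(c,b):c+|b|<\gamma_l\}$ and a function $I\in C^1(W)$, depending only on $X_l$ and $g_l$, such that:*

*(a) $c\le I(c,b)<\gamma_l$, and $\{I\le\gamma'\}$ is closed in $\mathbb R^2$ for each $\gamma'<\gamma_l$;*

*(b) for OGLA, $\dot I(c_l,b_l)\le0$ at every $\mathbf w\in\Omega$ with $(c_l,b_l)\in W$.*

*If $g_l$ is nondecreasing on $X_l$, one can take $\gamma_l=\min X_l$.*

**Lemma 3.** *For each $\bar E>0$ there is $\Lambda>0$ with the following property. Let $\mathbf w:[0,T]\to\Omega$ be piecewise $C^1$, with $E\le\bar E$ and $\|\mathbf w'(t)+\nabla E(\mathbf w(t))\|\le\varepsilon(t)$, where $\varepsilon$ is a positive nonincreasing step function. Then*

$$\int_0^T\omega\|\nabla E\|\,dt\le\Lambda+3\int_0^T\varepsilon\,dt.$$

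Lemma 3 rests on the following case of Kurdyka's inequality [4, Theorem 1]. It applies because the real exponential field is o-minimal [9].

**Lemma 4.** *Let $f>0$ be a $C^1$ function on a bounded open set, definable in the real exponential field. There are $r>0$ and a positive increasing $C^1$ function $\Psi$ on $(0,r)$ such that $\Psi'(f)\|\nabla f\|\ge1$ wherever $f<r$.*

Let $\bar g_l$ be the mean of $g_l$ on $X_l$, and put $\rho_l=|X_l|\,\bar g_l^{\,2}/\sum_{X_l}g_l^2$. Since $g_l$ is not constant on $X_l$, we have $\rho_l<1$.

**Theorem 1.** *Let (B2) hold and let $\mathbf w^0\in\Omega$ be arbitrary. There is $\delta>0$ such that the following statements hold for all nonincreasing learning rates satisfying (B1) and $\sum_m\eta_m^2\le\delta$.*

*(i) OGLA0 is well defined and converges to the target: $u\to u^*$, $c_l\to c_l^*$ and $\sigma_l\to(a_l^*)^{-1/2}$.*

*(ii) The parameters of OGLA converge. If $D$ is the set of lost inputs, the limiting output and error are*

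$$y(\mathbf x)=u^*\prod_{l\in D}\bar g_l\prod_{l\notin D}g_l(x_l),\qquad E=\tfrac12\|\mathbf o\|^2\Big(1-\prod_{l\in D}\rho_l\Big).\tag{7}$$

*(iii) The set $D$ contains every input $l$ that satisfies (B3) and $c_l^0+|b_l^0|<\gamma_l$.*

**Proof.** We first prove that both algorithms converge, and then identify their limits.

*Convergence.* Put $o_{\min}=\min_jo^j$ and

$$r=\min\{o_{\min},\|\mathbf y(\mathbf w^0)\|\},\qquad \kappa=\frac{r\,o_{\min}}{4\|\mathbf o\|},\qquad \bar E=E(\mathbf w^0)+1.$$

Take $N,C_0,\Lambda$ from Lemmas 1 and 3. Set $\bar N=N(\mathbf w^0)+C_0\Lambda+1$ and $K=\{\mathbf w\in\mathcal B:N\le\bar N\}$. This compact set does not depend on the learning rates. The constants in $O(\cdot)$ below may depend on it.

The first two derivatives of each $E_j$ are bounded near $K$, and $\eta_m\le\sqrt\delta$. Hence, for small $\delta$, a cycle starting in $K$ stays within $O(\eta_m)$ of its starting point, and

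$$\mathbf w^{(m+1)J}=\mathbf w^{mJ}-\eta_m\nabla E(\mathbf w^{mJ})+O(\eta_m^2).$$

Let $t_m=\sum_{k<m}\eta_k$, and interpolate linearly with $\mathbf w(t_m)=\mathbf w^{mJ}$. While the path remains in $K$,

$$\|\mathbf w'+\nabla E(\mathbf w)\|\le\varepsilon(t):=C_K\eta_m\quad(t_m<t<t_{m+1}),\qquad \int\varepsilon\,dt\le C_K\delta.\tag{8}$$

The inequalities $E\le\bar E$, $\|\mathbf y\|\ge\kappa$ and $N\le\bar N$ are strict initially. Suppose that one of them first becomes an equality at time $T$.

By (8), $dE/dt\le\varepsilon^2/4$. Thus $E$ increases by at most $O(\delta)$ on any subinterval of $[0,T]$, which excludes $E=\bar E$ for small $\delta$.

Since the outputs are positive,

$$-\|\mathbf o\|\|\mathbf y\|\le E-\tfrac12\|\mathbf o\|^2\le\tfrac12\|\mathbf y\|^2-o_{\min}\|\mathbf y\|.$$

Passing from $\|\mathbf y\|=r$ to $\|\mathbf y\|=\kappa$ would therefore increase $E$ by at least $r\,o_{\min}/4$. This excludes the second equality.

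Finally, Lemmas 1 and 3 give $N(\mathbf w(T))\le N(\mathbf w^0)+C_0\Lambda+O(\delta)<\bar N$. Hence the path never leaves $K$.

The weight $\omega$ has a positive minimum on $K$, so Lemma 3 yields $\int_0^\infty\|\nabla E\|\,dt<\infty$. By (8) the path has finite length. Thus the whole sequence converges in $K$. Its limit is stationary because $t_m\to\infty$.

*Proof of Statements (i) and (ii).* Suppose that $a_l>0$ at the limit. By (3), $\nu_l$ vanishes on all polynomials of degree at most two. Then (6) gives $Q_l\equiv0$, so $a_l=a_l^*$ and $c_l=c_l^*$.

The limiting output is therefore $u\prod_{l\notin D}g_l$, and $D$ is empty for OGLA0. Stationarity in $u$ makes $\mathbf y$ the orthogonal projection of $\mathbf o$ on this product. This gives (i) and (7).

*Proof of Statement (iii).* Choose $\gamma'$ with $I(c_l^0,b_l^0)<\gamma'<\gamma_l$. The gradient of $I$ is bounded on the compact set $K\cap\{I\le\gamma'\}$. While the path stays there, Lemma 2 and (8) give

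$$I\le I(c_l^0,b_l^0)+O(\delta)<\gamma'$$

for small $\delta$. It therefore stays there forever. At the limit, $c_l\le\gamma'<\min X_l$, whereas (B3) implies $c_l^*>\min X_l$. Hence $a_l>0$ is impossible. $\square$

Since $\gamma_l$ does not depend on the other inputs, each input provides a separate chance of failure.

**Corollary 1.** *In (B2), let all inputs have the same grid and target factor, satisfying (B3), with constants $\gamma$ and $\rho$. Let $u^0>0$. Draw the pairs $(c_l^0,b_l^0)$ independently from one distribution with $b_l^0\ne0$ almost surely, and put $\sigma_l^0=1/|b_l^0|$ and $q=\Pr(c_l^0+|b_l^0|<\gamma)$. Take $\eta_m=\eta(m+1)^{-\vartheta}$ with $\frac12<\vartheta\le1$. Then*

$$\lim_{\eta\to0}\Pr(E\to0\text{ under OGLA0})=1,\qquad \limsup_{\eta\to0}\Pr(E\to0\text{ under OGLA})\le(1-q)^p.$$

*Moreover, under OGLA,*

$$\liminf_{\eta\to0}\Pr\Big(\lim_kE(\mathbf w^k)\ge\tfrac12\|\mathbf o\|^2(1-\rho^{qp/2})\Big)\ge1-e^{-qp/8}.$$

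**Proof.** For each initial value, Theorem 1 applies to all sufficiently small $\eta$. The number of inputs covered by Statement (iii) is binomial with parameters $p,q$. It is zero with probability $(1-q)^p$. By Chernoff's bound, it is less than $qp/2$ with probability at most $e^{-qp/8}$. Now apply (7) and Fatou's lemma. $\square$

Every initial distribution of full support has $q>0$. As $\frac12\|\mathbf o\|^2$ is the error of the zero function, OGLA then typically removes only an exponentially small fraction of that error.

### 3.3. General data and any number of rules

The logarithm of a Gaussian membership function is a concave quadratic. A rule that has lost an input can thus be perturbed, within the closure of the model, by a factor $e^{tf(x_l)}$ with $t>0$ and $f$ any concave polynomial of degree at most two. The loss is justified to first order only if

$$\nu_{li}(1)=\nu_{li}(x)=0,\qquad \nu_{li}(x^2)\ge0.\tag{9}$$

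Let $\bar o$ be the mean desired output.

**Theorem 2.** *Let $n$ and the samples be arbitrary, and let (B1) hold.*

*(i) Suppose that all rule outputs on the samples converge under OGLA0. If $u_i$ is bounded and rule $i$ loses input $l$, then (9) holds in the limit.*

*(ii) Suppose that $\sum_j(o^j-\bar o)x_l^j\ne0$ for every $l$. Let $\bar u_1,\dots,\bar u_n$ be nonzero numbers with sum $\bar o$. There are centers $\bar{\mathbf c}$ such that, if $\mathbf w^0$ is close enough to $(\bar{\mathbf u},\bar{\mathbf c},\mathbf 0)$ and $\sup_m\eta_m$ is small enough, OGLA converges to a point with $\mathbf b=\mathbf 0$ and $y\equiv\bar o$. At this point (9) fails for every $l$ and $i$.*

**Proof of Statement (i).** Omit the indices, and let $\nu$ denote the limiting functional. If all outputs of the rule tend to zero, then $\nu=0$. Otherwise, boundedness of $u$ and $|\sigma|\to\infty$ imply that $s=c/\sigma$ is bounded.

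At the step that processes sample $j$, put $x=x_l^j$ and $\mu=(o^j-y(\mathbf x^j))y_i(\mathbf x^j)$. The increments are

$$\Delta(u^2)=2\eta_m\mu+O(\eta_m^2),\qquad \Delta c=\frac{2\eta_m\mu}{\sigma}\Big(\frac x\sigma-s\Big),\qquad \Delta\sigma=\frac{2\eta_m\mu}{\sigma}\Big(\frac x\sigma-s\Big)^2.$$

They tend to zero, so we may assume that $\sigma\to+\infty$. It follows that

$$\Delta s=2\eta_m\mu\Big(-\frac{s(1+s^2)}{\sigma^2}+\frac{(1+2s^2)x}{\sigma^3}\Big)+O(\eta_m\sigma^{-4}+\eta_m^2).$$

Over one cycle, $u^2$ changes by $2\eta_m(\nu(1)+o(1))$. Boundedness of $u$ forces $\nu(1)=0$. Now define

$$F_1=\log(c^2+\sigma^2),\qquad F_2=s+\frac{u^2s(1+s^2)}{\sigma^2},\qquad F_3=c^2+\frac{\sigma^2}2+s^2u^2.$$

Substituting the increments gives

$$\begin{aligned}
\Delta F_1&=O(\eta_m\sigma^{-3}+\eta_m^2),\\
\Delta F_2&=2\eta_m\mu\,x(1+2s^2)\sigma^{-3}+O(\eta_m\sigma^{-4}+\eta_m^2),\\
\Delta F_3&=2\eta_m\mu\,\big(x^2-2u^2s^2(1+s^2)\big)\sigma^{-2}+O(\eta_m\sigma^{-3}+\eta_m^2).
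\end{aligned}$$

Since $F_1\to\infty$, we have $\sum_m\eta_m\sigma^{-3}=\infty$. Up to $O(\eta_m^2)$, the changes of $F_2$ and $F_3$ over a cycle are

$$2\eta_m(1+2s^2)\sigma^{-3}(\nu(x)+o(1))\quad\text{and}\quad2\eta_m\sigma^{-2}(\nu(x^2)+o(1)).$$

Boundedness of $F_2$ gives $\nu(x)=0$, and $F_3\to\infty$ gives $\nu(x^2)\ge0$.

**Proof of Statement (ii).** At $\bar{\mathbf w}=(\bar{\mathbf u},\bar{\mathbf c},\mathbf 0)$,

$$\nu_{li}\big((x-\bar c_{li})^2\big)=\bar u_i\sum_j(o^j-\bar o)(x_l^j-\bar c_{li})^2.$$

This is a nonconstant affine function of $\bar c_{li}$. Choose each center to make it positive.

One cycle multiplies $b_{li}$ by $1-2\eta_m\nu_{li}((x-c_{li})^2)+O(\eta_m^2)$. Hence, for small rates and while the iterates remain in a small ball about $\bar{\mathbf w}$, there is $\lambda>0$ with

$$\|\mathbf b^{(m+1)J}\|\le(1-\lambda\eta_m)\|\mathbf b^{mJ}\|,\qquad \sum_m\eta_m\|\mathbf b^{mJ}\|\le\|\mathbf b^0\|/\lambda.$$

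Each step changes $c_{li}$ and $u_i-u_1$ by $O(\eta_m\|\mathbf b\|^2)$. Their total variations are therefore $O(\|\mathbf b^0\|^2)$. The remaining coordinate $z_m=\sum_iu_i^{mJ}-\bar o$ satisfies

$$z_{m+1}=(1-nJ\eta_m)z_m+O\big(\eta_m\|\mathbf b^{mJ}\|^2+\eta_m^2\big).$$

Thus $|z_m|\le|z_0|+O(\|\mathbf b^0\|^2+\sup_k\eta_k)$, and the iterates never leave the ball under the stated smallness conditions. The two recursions and (B1) then give $\mathbf b\to\mathbf 0$ and $z_m\to0$. At the limit, $\nu_{li}(x)=u_i\sum_j(o^j-\bar o)x_l^j\ne0$. $\square$

## 4. Examples

The following statements are consequences of the theorems and involve no simulation.

**Example 1** (Three samples). Sample $e^{-(x-1)^2}$ at $0,\frac12,1$, so that $\gamma=0$. Start from $u=1$, $c=-2$ and $\sigma=b=1$. For the rates of Theorem 1, OGLA0 recovers the function exactly. OGLA converges to the constant $(e^{-1}+e^{-1/4}+1)/3$.

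**Example 2** (Many inputs). Sample $\exp(-\sum_l(x_l-1)^2)$ on $\{0,\frac12,1\}^p$. Draw the centers and reciprocal widths uniformly from $[-1,1]$, the interval used in Examples 2 and 3 of [7]. The triangle $c+|b|<0$ has probability $q=\frac14$. The bound on the recovery probability of OGLA is therefore $(3/4)^p$, which is below $6\%$ for ten inputs.

**Example 3** (The quadratic Hermite function). Example 1 of [7] uses the target $1.1(1-x+2x^2)e^{-x^2/2}$. On any grid of at least three points symmetric about zero,

$$\sum_j(o^j-\bar o)x^j=-1.1\sum_j(x^j)^2e^{-(x^j)^2/2}\ne0.$$

By Theorem 2(ii), for every $n$ and small rates, an open set of initial values leads OGLA to a system whose rule outputs are all nonzero constants. By Theorem 2(i), OGLA0 cannot converge to such a system with bounded consequents.

## 5. Conclusion

Reciprocal widths remove the denominators from the gradient, but they create attractors at which relevant inputs are ignored. For one rule on a grid, this can turn global recovery into recovery with exponentially small probability. The result is consistent with [7], since the bad limits are stationary points in the reciprocal variables.

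The threshold $\delta$ in Theorem 1 is not explicit and depends on the data and the initial value. In particular, we do not exclude the oscillation of OGLA0 reported in [7] for a given schedule. We have not settled global recovery on general sample sets when $p\ge2$, or the probability of failure with several rules.

A possible remedy is to train $b$ and $s=bc$ in $e^{-(bx-s)^2}$, which also has no denominators. At $b=0$ one has $\partial E/\partial b=-2s\nu(x)$. At $b=s=0$ with $\nu(1)=0$, the quadratic part of $E$ in $(b,s)$ is $b^2\nu(x^2)-2bs\nu(x)$. Hence the attractors of Theorem 2(ii) are not local minima in these variables.

## Appendix

**Proof of Lemma 1.** Write $G=\|\nabla E\|$. Constants $C$ depend only on the data, $\kappa$ and $\bar E$.

On $\mathcal B$, the norm $\|\mathbf y\|$ lies between positive constants. Hence so do $Y$, $\alpha_l$ and $\alpha_l'$. Since $u=Ye^{\sum S_l}$,

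$$1+S_l\le Cu,\qquad|\nu_l(1)|\le uG.\tag{10}$$

There is also $\zeta\in(0,1)$ such that the coefficient of $f(x)$ in (5) is positive whenever $h_l(x)<\zeta$.

Fix $l$ and omit it. Let $d$ be the smallest gap in $X$, and choose $A$ with $e^{-Ad^2/2}<\zeta$. Call the membership function *narrow* if $|c-\xi|\le d/4$ and $a\ge A$. In that case every $x\in X\setminus\{\xi\}$ has $h(x)<\zeta$ and $(x-c)(x-\xi)>0$. By (4),

$$\dot R_\xi\ge0\quad\text{for a narrow membership function.}\tag{11}$$

Choose a smooth nonincreasing $\chi:(0,\infty)\to[0,\infty)$ that tends to infinity at $0$ and vanishes beyond $\min\{d^2/16,1/A\}$. Define

$$v=c^2+\frac{\sigma^2}{2}+\sum_{x\in X}\chi(R_x)\quad\text{for OGLA0},\qquad v=c^2+b^2\quad\text{for OGLA}.$$

By (11), the terms containing $\chi$ contribute nonpositively to $\dot v$. We claim that

$$\dot v+2S\nu(1)\le CuG.\tag{12}$$

Let $L\ge1$ be a constant to be fixed in Case 2.

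*Case 1: $a(1+|c|)\le L$.* If $a\ge a^*/2$, then $c$, $S$ and the width variable are bounded, and (12) follows from (10).

Suppose that $a<a^*/2$. The polynomial

$$Q=\log(\alpha/\alpha')-a^*(x-c^*)^2+a(x^2-\xi^2)-2ac(x-\xi)$$

has bounded coefficients and leading coefficient at most $-a^*/2$. Thus (6) gives $\nu(x^2)\le C(|\nu(x)|+|\nu(1)|)$. Since $a\nu(x)=\dot c/2+ac\,\nu(1)$, we get $a\nu(x^2)\le CuG$.

By (3), both $2c\dot c+\sigma\dot\sigma$ for OGLA0 and $2c\dot c-b\dot b$ for OGLA equal

$$2a\nu(x^2)-2ac^2\nu(1).$$

Now (12) follows from $|S-ac^2|\le C$ and, for OGLA, $|b\dot b|\le CG$.

*Case 2: $a(1+|c|)>L$.* If $|c|\ge1+2\max_X|x|$, then $S\ge ac^2/4\ge|c|/8$. Hence $|c|\le Cu$ throughout this case.

For OGLA0, $\sigma^2\le1+|c|$, so $\dot v\le CuG$. For OGLA, either the function is narrow and (11) gives $b\dot b\le(c-\xi)\dot c$, or $b^2\le\max\{A,16S/d^2\}$. Again $\dot v\le CuG$.

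It remains to bound $S\nu(1)$ from above. We may assume $c\ne\xi$. If $c$ lies between two consecutive grid points, denote them by $\xi,\xi'$. Every grid point $x$ other than $\xi$, and other than $\xi'$ when it is defined, satisfies $|x-c|\ge|\xi-c|+d$. Therefore

$$-\log h(x)\ge ad(d+2|c-\xi|)\ge a(1+|c|)/C_X,$$

where $C_X$ depends only on $X$. Fix $L$ so large that $h(x)<\zeta$ at all these points.

If $c\notin[\min X,\max X]$, the polynomial $P=(\xi-c)(x-\xi)$ is nonnegative on $X$ and vanishes at $\xi$. Hence

$$0\le a\nu(P)=\tfrac12(\xi-c)\dot c-S\nu(1),$$

which gives $S\nu(1)\le CuG$.

Otherwise take

$$P=(x-\xi)(x-\xi')=(x-c)^2+(2c-\xi-\xi')(x-c)-|c-\xi||c-\xi'|.$$

Again $\nu(P)\ge0$. Writing $\tau$ for $\sigma$ or $b$, we obtain from (3)

$$S\nu(1)\le C\frac{|c-\xi|}{|c-\xi'|}(1+|\tau|)G\le CuG.$$

Here we used $|c-\xi'|\ge d/2$, together with boundedness of $\sigma$ or the identity $|c-\xi||b|=\sqrt S$. This proves (12).

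Now put $V=3+u^2\log u+\sum_lv_l$. Then $V>e$, and with $H=e+\|\mathbf w\|$ we have $V\ge H^2/C$. Since $\nu_l(1)=u\dot u$ for every $l$,

$$\dot V=\sum_l\big(\dot v_l+2S_l\nu_l(1)\big)+(2\log Y+1)u\dot u\le CuG.$$

If $u\le\sqrt H$, then $u/V\le CH^{-3/2}$. Otherwise $V\ge\frac12u^2\log H$. In both cases $u/V\le C/(H\log^{1/2}H)$. Thus $N=\log\log V$ satisfies $\dot N\le C_0\omega G$.

On a sublevel set of $N$ in $\mathcal B$, the parameters and the $S_l$ are bounded, and $u\ge Y$ is bounded away from zero. For OGLA0, the function $\chi$ keeps $R_\xi=(1+S)\sigma^2$, and hence $\sigma$, away from zero. The sublevel set is therefore compact. $\square$

**Proof of Lemma 2.** Omit $l$. For $c<\min X$ define

$$M_0(c,a)=\frac{\sum_Xh^2(x-c)^2}{\sum_Xh^2(x-c)},\qquad M_1(c,a)=\frac{\sum_Xhg\,(x-c)^2}{\sum_Xhg\,(x-c)},$$

where $h=h(x)$ and $g=g(x)$. These are means of $x-c$ for two positive weights whose ratio is $g/h$. We first find $\gamma\le\min X$ such that

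$$M_1\ge M_0\qquad(c<\gamma,\ a\ge0).\tag{13}$$

By Chebyshev's sum inequality, $M_1\ge M_0$ whenever $g/h$ is nondecreasing on $X$. Since $h$ is nonincreasing there, $\gamma=\min X$ works if $g$ is nondecreasing.

In the other case of (B3), translate so that $X=-X$ and $c^*>0$. Let $\mathsf m(f)$ be the mean of $x$ on $X$ with weight $f$. For $\beta\ge0$,

$$\mathsf m(ge^{-\beta x})>\mathsf m(e^{-a^*x^2-\beta x})\ge\mathsf m(e^{-\beta x})\ge\mathsf m(e^{-2\beta x}).\tag{14}$$

The outer inequalities follow from monotone ratios of weights. For the middle one, let $f$ be even. Then $-\mathsf m(fe^{-\beta x})$ is the mean of $|x|\tanh(\beta|x|)$ with weight $f\cosh(\beta x)$. Multiplying this weight by a decreasing function of $|x|$ cannot increase that mean.

If no $\gamma$ satisfied (13), there would be points $(c_k,a_k)$ with $c_k\to-\infty$ and $M_1<M_0$. Here $h$ is proportional to $e^{-\beta_kx-a_kx^2}$, with $\beta_k=2a_k|c_k|$. If $\beta_k\to\infty$ along a subsequence, then $g/h$ is eventually increasing on $X$, a contradiction. Otherwise a subsequence has $\beta_k\to\beta$, $a_k\to0$ and $(x-c_k)/|c_k|\to1$. Then

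$$M_1-M_0\to\mathsf m(ge^{-\beta x})-\mathsf m(e^{-2\beta x})>0$$

by (14), again a contradiction. This proves (13).

For $\gamma'<\gamma$, let $\Gamma(a;\gamma')$ solve

$$\partial_a\Gamma=-\frac1{2M_0(\Gamma,a)},\qquad\Gamma(0;\gamma')=\gamma'.$$

Since $M_0(c,a)\ge\gamma-c$, the solution decreases, exists for all $a\ge0$, and satisfies $\partial_a(\gamma-\Gamma)^2\le1$. Hence

$$\gamma-\sqrt{(\gamma-\gamma')^2+a}\le\Gamma(a;\gamma')\le\gamma'.$$

The variational equation gives $\partial_{\gamma'}\Gamma>0$. Thus $c=\Gamma(b^2;I)$ defines a smooth function $I$ on an open set containing $\{c+|b|<\gamma\}$. We have $c\le I$ and $\{I\le\gamma'\}=\{c\le\Gamma(b^2;\gamma')\}$, which proves (a).

Finally, (3) and (5) give

$$\partial_{\gamma'}\Gamma\cdot\dot I=\dot c+\frac{b\dot b}{M_0}=2a\alpha\Big(1-\frac{M_1}{M_0}\Big)\sum_Xhg\,(x-c)\le0.$$

The terms containing $\alpha'$ cancel by the definition of $M_0$. This is why (b) holds regardless of the consequent and the other inputs. $\square$

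**Proof of Lemma 3.** We use Kurdyka's inequality at infinity, as in [1], and across several critical values, as in [2]. Apply to each coordinate the definable $C^1$ diffeomorphism

$$\psi(s)=2\,\mathrm{sgn}(s)\big(1-\log^{-1/2}(e+|s|)\big)$$

from $\mathbb R$ onto $(-2,2)$. This turns $E$ into a definable function $\tilde E$ on a bounded open set, with $\|\nabla E\|\ge\omega\|\nabla\tilde E\|$.

For each $z\in[0,\bar E]$, apply Lemma 4 to $\tilde E-z$ and $z-\tilde E$ on the sets where they are positive. The resulting derivatives $\Psi'$ are integrable near zero. A finite covering of $[0,\bar E]$ then yields an integrable Borel function $\theta:[0,\bar E]\to[0,\infty]$, set equal to $\infty$ at the finitely many chosen values $z$, such that

$$\theta(E)\|\nabla E\|\ge\omega\quad\text{whenever }E\le\bar E\text{ and }\theta(E)<\infty.$$

Put $\theta_\varepsilon=\min\{\theta,1/\varepsilon\}$ and $G=\|\nabla E\|$. Along the path, $E'\le-G^2+\varepsilon G$. If $G\ge2\varepsilon$, then $E'\le-G^2/2$ and $\theta_\varepsilon(E)G\ge\omega$. If $G<2\varepsilon$, then $\omega G\le2\varepsilon$ and $\theta_\varepsilon(E)E'\le\varepsilon/4$. In both cases,

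$$\omega G\le-2\theta_\varepsilon(E)E'+3\varepsilon.\tag{15}$$

Let $\varepsilon_0\ge\dots\ge\varepsilon_k$ be the successive values of $\varepsilon$, and let $e_0,\dots,e_{k+1}$ be the values of $E$ at the endpoints of the corresponding intervals. Put $\Phi_m(z)=\int_0^z\theta_{\varepsilon_m}$. Each $\Phi_m-\Phi_{m-1}$ is nondecreasing, so

$$-\int_0^T\theta_\varepsilon(E)E'\,dt=\Phi_0(e_0)+\sum_{m=1}^k(\Phi_m-\Phi_{m-1})(e_m)-\Phi_k(e_{k+1})\le\Phi_k(\bar E).$$

Integrating (15) proves the lemma with $\Lambda=2\int_0^{\bar E}\theta$. $\square$
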